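# THE CRITICAL TRUNCATION RADIUS OF PHYSICS-INFORMED NEURAL NETWORKS FOR THE BOLTZMANN EQUATION IN THE FLUID REGIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdo, Chai, Hu and Yang analyzed physics-informed neural networks (PINNs) for the Boltzmann equation through a residual that cuts off the deviation from a global Maxwellian outside a velocity cube $[-R,R]^3$. We ask which fluid this residual describes as the Knudsen number $\varepsilon$ tends to zero. The number $\Theta_*=\lim R^2/(2\log\frac1\varepsilon)$ turns out to act as a maximal temperature. This gives the sharp radius at which the asymptotic preserving property is lost. For smaller cubes there are networks with vanishing loss that converge to a different fluid. We identify two such limits: the Euler equations with a temperature ceiling, and the isothermal Euler equations with an anisotropic dry friction.

## 1. Introduction

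A neural network solver for a kinetic equation is trained on a bounded set of velocities, so a nonlocal collision operator has to be truncated. At a fixed Knudsen number this costs little, because the discarded tails are small. In the fluid regime the operator is multiplied by $1/\varepsilon$, and so is every violation of the conservation laws that the truncation causes.

Recently, [1] proved error estimates for a truncated residual of the nonlinear Boltzmann equation at Knudsen number one. The same work proved an asymptotic preserving property for a linear model in micro-macro form. We study the question that lies between these two results: how large must the cube be for the nonlinear truncated residual to give the correct fluid limit, and what does it give otherwise?

### 1.1. Preliminaries

Let $(t,x,\xi)\in[0,T]\times\mathbb T^3\times\mathbb R^3$ and $\mathcal T=\partial_t+\xi\cdot\nabla_x$. We consider $\mathcal Tf=\varepsilon^{-1}Q(f,f)$, where
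$$Q(f,f)=\int_{\mathbb R^3\times S^2}B\,(f'f'_*-ff_*)\,d\xi_*d\sigma=Q^+(f,f)-f\nu_f,\qquad \xi',\xi_*'=\frac{\xi+\xi_*}2\pm\frac{|\xi-\xi_*|}2\sigma .$$
Here $B=|\xi-\xi_*|^\gamma b(\cos\omega)$, with $\gamma\in[0,1]$ and $\omega$ the angle between $\sigma$ and $\xi-\xi_*$. The function $b$ is even, lies between two positive constants, and has $\int b\,d\sigma=1$. Hard spheres are included.

A *state* is a triple $U=(\rho,v,\Theta)$ with $\rho,\Theta>0$. We write
$$M_U=\rho(2\pi\Theta)^{-3/2}e^{-|\xi-v|^2/2\Theta},\qquad M=M_{(1,0,1)}.$$
Let $\|\cdot\|$ be the norm of $L^2(\mathbb R^3_\xi)$, and put $P=ff_*$, $P'=f'f'_*$. The relative entropy and the entropy dissipation are
$$\mathfrak h(f|g)=\int\Big(f\log\frac fg-f+g\Big)d\xi\ \ge\ \|\sqrt f-\sqrt g\|^2,$$
$$D(f)=\frac14\int B\,(P'-P)\log\frac{P'}P\ \ge\ \int B\,(\sqrt{P'}-\sqrt P)^2 .$$
We set $H(f|g)=\int\mathfrak h(f|g)\,dx$ and $m_3(f)=\int\langle\xi\rangle^3f\,d\xi$.

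We use the classical coercivity of the linearized operator [14]. If $m=\sqrt{M_U}$ and $h\perp m,\xi m,|\xi|^2m$, then
$$\int B\,(m'h_*'+m_*'h'-mh_*-m_*h)^2\ge c\|h\|_\gamma^2,\qquad \|h\|_\gamma=\|\langle\xi\rangle^{\gamma/2}h\|. \tag{1.1}$$
By translation and dilation, $c>0$ is uniform on compact sets of states.

### 1.2. PINNs for the scaled Boltzmann equation

Let $Q_R=[-R,R]^3$, so that $R$ is half the side length, and let $\chi$ be its characteristic function. Let $u_\theta$ be a `tanh` network with inputs $(t,\cos x_j,\sin x_j,\xi)$, which makes it periodic in $x$. With the Knudsen number restored, the PDE residual of [1] is
$$\mathcal R_i=\mathcal Tu_\theta+\varepsilon^{-1}\big(\nu u_\theta-K(\chi u_\theta)-\Gamma(\chi u_\theta,\chi u_\theta)\big),\qquad \xi\in Q_R,$$
where $-\nu+K$ and $\Gamma$ are the linear and quadratic parts of $Q$ at $M$. In terms of $f=M+\chi M^{1/2}u_\theta$,
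$$S:=M^{1/2}\mathcal R_i=\mathcal Tf-\varepsilon^{-1}Q(f,f)\quad\text{in }Q_R,\qquad f=M\quad\text{in }Q_R^c. \tag{1.2}$$
By a *network* we always mean such an $f$ that is **positive**.

The initial datum is $f_0=\chi M_{U_0}+(1-\chi)M$, for a Lipschitz field of states $U_0$. With $w=\langle\xi\rangle^2+|\log(f/M)|$, the *generalization error*, or loss, is
$$\mathcal E_G=\int_0^T\!\!\int_{\mathbb T^3}\!\int_{Q_R}|S|\,w+\int_{\mathbb T^3}\!\int_{Q_R}\big(|f-f_0|\,w\big)\big|_{t=0}.$$
By Cauchy–Schwarz, each term is at most the corresponding $L^2$ residual norm of [1] times the $L^2$ norm of $M^{1/2}w$. The *total error* relative to a field of states $\bar U(t,x)$ is
$$\mathcal E_T[\bar U]=\sup_{t\le T}H\big(f(t)\,|\,M_{\bar U(t)}\big).$$

### 1.3. Main results

Let $\varepsilon\to0$ and $R\to\infty$, with
$$\frac{R^2}{2\log(1/\varepsilon)}\to\Theta_*\in[0,\infty). \tag{1.3}$$
Given a Lipschitz solution of the compressible Euler equations other than $(1,0,1)$, let $\Theta_{\max}$ be the larger of $1$ and its maximal temperature. No smallness of the flow is assumed.

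1. The critical radius is $R=\sqrt{2\Theta_{\max}\log(1/\varepsilon)}$. If $\Theta_*>\Theta_{\max}$, the loss can be made polynomially small in $\varepsilon$, and this forces convergence to the Euler flow. If $\Theta_*<\Theta_{\max}$, every family of networks converging to that flow has loss tending to infinity (Theorem 5.1).

2. For $\Theta_*>1$, the residual describes the Euler equations with the constraint $\Theta\le\Theta_*$, enforced by an energy sink. We prove this within the class of networks with bounded third moments (Theorem 5.2).

3. Suppose $R^2=2\log\frac1\varepsilon+a\log\log\frac1\varepsilon+a'$ with $\gamma<a<\gamma+1$. Then the limit is the *isothermal* Euler system, whose sound speed is $1$ instead of $\sqrt{5/3}$. At $a=\gamma$ a dry friction appears, and a gas of nonconstant density can stay at rest (Theorem 5.5).

In items 2 and 3 we show both that networks with vanishing loss exist and that they must converge to the stated limit.

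### 1.4. Related literature

Asymptotic preserving networks were introduced in [2] and analyzed for linear or linearized collision operators in [1, 3]. The work [4] shows that the unweighted $L^2$ loss does not control the error for the BGK model. The loss of conservation under velocity truncation is well known, and conservative schemes correct it by Lagrange multipliers [5]. Exponentially small spectral effects of a cutoff are discussed in [6]. Removing fast particles is also the mechanism of evaporative cooling [7]. We know of no earlier determination of the critical radius or of the limits in items 2 and 3.

For the untruncated equation, the Euler limit of suitable smooth solutions goes back to Nishida and Caflisch [8]. We use the relative entropy method of Dafermos and Yau [9, 10]. The closest kinetic applications are to discrete velocity models [11] and, under moment bounds, to the BGK model [12]. Linearizing in $\sqrt f$ is an idea of Golse and Saint-Raymond (see [10]). Balancing a Gronwall factor $e^{CR}$ against a Gaussian tail appears in [13]. Theorem 4.2 adapts these ideas to (1.2). The new estimates concern collisions across $\partial Q_R$.

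### 1.5. Organization of the paper

Section 2 contains estimates at a fixed point $(t,x)$. Section 3 constructs networks with small loss, and Section 4 bounds the total error. Section 5 proves the three main results, and Section 6 concludes.

## 2. Local Estimates for the Truncated Collision Operator

Call $f(\xi)$ *admissible* if it equals $M$ on $Q_R^c$ and lies between two positive constants on $Q_R$. No estimate depends on these two constants. Fix a compact set $\mathcal K$ of states containing $(1,0,1)$, and let $\bar U\in\mathcal K$. Constants may depend on $\mathcal K$, and $R$ is always large. We abbreviate
$$\mathfrak h=\mathfrak h(f|M_{\bar U}),\qquad D=D(f),\qquad \Lambda=\log(M_{\bar U}/M).$$

Young's inequality gives $\int f\psi\le\mathfrak h+\int M_{\bar U}(e^\psi-1)$. Taking $\psi=c\langle\xi\rangle^2$ and using $f=M$ on $Q_R^c$, we get
$$\int\langle\xi\rangle^kf\le C_kR^{k-2}(1+\mathfrak h),\qquad k\ge2. \tag{2.1}$$
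It follows that, for $\tilde U\in\mathcal K$,
$$|\mathfrak h(f|M_{\tilde U})-\mathfrak h|\le C|\tilde U-\bar U|(1+\mathfrak h). \tag{2.2}$$

**Proposition 2.1 (The nearest Maxwellian).** *There is $\eta_0>0$ with the following property. If $f$ is admissible and $\|\sqrt f-\sqrt{M_{\bar U}}\|^2\le\eta_0$, then some state $U=(\rho,v,\Theta)$ satisfies*
$$|U-\bar U|^2\le C\|\sqrt f-\sqrt{M_{\bar U}}\|^2\le C\mathfrak h,\qquad \|\sqrt f-\sqrt{M_U}\|^2\le CD, \tag{2.3}$$
$$\exp\Big(-\frac{(R-|v|_\infty)^2}{2\Theta}\Big)\le C\big(RD+e^{-R^2/2}\big). \tag{2.4}$$
*If $\mathfrak h\le\eta_0$, then also*
$$\int\langle\xi\rangle^3|f-M_U|\le CR^2\sqrt D. \tag{2.5}$$

*Proof.* The map $U\mapsto\sqrt{M_U}\in L^2$ is a smooth injective immersion. It is therefore bi-Lipschitz on a compact neighborhood of $\mathcal K$. Let $U$ minimize $\|\sqrt f-\sqrt{M_U}\|$ over that neighborhood. This gives the first bound in (2.3), so $U$ is an interior point if $\eta_0$ is small. Hence $h=\sqrt f-\sqrt{M_U}$ satisfies the orthogonality conditions of (1.1), and $\|h\|^2\le\eta_0$.

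Now $\sqrt{P'}-\sqrt P$ is the linear expression in (1.1) plus $h'h'_*-hh_*$. Moreover,
$$\int B(h'h_*'-hh_*)^2\le4\int Bh^2h_*^2\le8\|h\|^2\|h\|_\gamma^2 .$$
Thus $\sqrt D\ge(\sqrt c-\sqrt{8\eta_0})\|h\|_\gamma$, which completes (2.3).

On $Q_R^c$ we have $M_U\le2h^2+2M$. Integrating this gives (2.4), because
$$\int_{Q_R^c}M\le \frac CRe^{-R^2/2},\qquad \int_{Q_R^c}M_U\ge \frac cRe^{-(R-|v|_\infty)^2/2\Theta}.$$
Finally, $|f-M_U|=|h|(\sqrt f+\sqrt{M_U})$. So (2.5) follows from Cauchy–Schwarz and (2.1) with $k=6$. ∎

We call $f$ *good* if $\mathfrak h\le\eta_0$, and *bad* otherwise. For good $f$, the letter $U=(\rho,v,\Theta)$ denotes the state just constructed.

The failure of the conservation laws is measured by
$$X=\int_{Q_R^c}Q(f,f)\,\Lambda\,d\xi .$$

**Proposition 2.2 (Exchange across the cube).** *Let $f$ be admissible, and put $\phi=(1-\chi)\Lambda_+$. Let $p>1$ be such that $g=fe^{p\phi}$ has Gaussian decay. Then*
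$$X\le\frac Dp+\int_{Q_R^c}M\Lambda_-\,\nu_f+\int_{Q_R^c}M\phi e^{p\phi}\nu_g . \tag{2.6}$$
*If $\max(1,\bar\Theta)\le\Theta_2<\Theta_1$, there are $p>1$ and $C$, depending on $\Theta_1,\Theta_2$, such that*
$$X\le \frac Dp+Ce^{-R^2/2\Theta_1}(1+\mathfrak h). \tag{2.7}$$

*Proof.* Since $Q^+\ge0$, the negative part of $\Lambda$ contributes at most $\int_{Q_R^c}M\Lambda_-\nu_f$. For the positive part, set $\lambda=\phi+\phi_*-\phi'-\phi_*'$. The collision symmetries give
$$\int Q(f,f)\phi=\frac12\int_{\lambda>0}B(P'-P)\lambda .$$
For $\lambda>0$ we have
$$(P'-P)\lambda\le\frac1p(P'-P)\log\frac{P'}P+\lambda Pe^{p\lambda}.$$
Indeed, both terms on the right are nonnegative. The first suffices if $P'\ge Pe^{p\lambda}$, and the second suffices otherwise. Since $\phi\ge0$, we also have $\lambda Pe^{p\lambda}\le(\phi+\phi_*)gg_*$. Integration gives (2.6).

For (2.7), note that $Me^{p\phi}\le M+M_{\bar U}^pM^{1-p}$. Choose $p>1$ with $p/\Theta_2+1-p>1/\Theta_1$. Then
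$$\int_{Q_R^c}\langle\xi\rangle^3Me^{p\phi}\le Ce^{-R^2/2\Theta_1}.$$
It remains to use $|\Lambda|\le C\langle\xi\rangle^2$ and $\nu_f\le\nu_g\le C\langle\xi\rangle(1+\mathfrak h)$. ∎

## 3. Generalization Error Estimates

From now on $\bar U(t,x)$ is Lipschitz, and both $\bar U$ and $U_0$ take values in $\mathcal K$. For almost every $(t,x)$ and each admissible $f$, define
$$\mathcal I=-\int(f-M_{\bar U})\,\mathcal T\Lambda\,d\xi+\frac{X-D}{\varepsilon}.$$

**Lemma 3.1.** *Let $f=M$ on $Q_R^c$, and let $f$, $1/f$ and $\mathcal Tf$ be bounded on $[0,T]\times\mathbb T^3\times Q_R$. Define $S$ by (1.2). Then $\mathcal H(t)=H(f(t)|M_{\bar U(t)})$ satisfies*
$$\mathcal H(t)=\mathcal H(0)+\int_0^t\!\!\int\mathcal I+\int_0^t\!\!\int\!\!\int_{Q_R}S\log\frac f{M_{\bar U}} . \tag{3.1}$$

*Proof.* Applying $\mathcal T$ to the integrand of $\mathfrak h$ gives $\mathcal Tf\,\log(f/M_{\bar U})-(f-M_{\bar U})\mathcal T\Lambda$. Here $\mathcal Tf=\chi(\varepsilon^{-1}Q(f,f)+S)$. The integral of $Q(f,f)\log(f/M_{\bar U})$ equals $-D$ over $\mathbb R^3$ and $-X$ over $Q_R^c$. ∎

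Each limit below rests on a pointwise inequality
$$\mathcal I\le L\,\mathfrak h+e \tag{3.2}$$
with constants $L,e>0$. Given (3.2), we put
$$\Delta=H(f_0|M_{\bar U(0)})+(2\pi)^3Te .$$
We also fix a Maxwellian $G$ and $c>0$ such that $G\ge e^{c\langle\xi\rangle^2}M_U$ for all $U\in\mathcal K$.

**Theorem 3.2.** *Suppose that (3.2) holds for almost every $(t,x)$ and all admissible $f\le2G$. Then there is a network $f\le3G$ with $\mathcal E_G\le C\exp(LT)\Delta$, where $C$ depends only on $\mathcal K$.*

*Proof.* We add an absorption term that keeps the solution bounded, and then use (3.1) to show that little is absorbed.

**Step 1. A problem with absorption.** Let $n=4\varepsilon^{-1}\sup_{Q_R}\nu_G$, and consider
$$\mathcal Tf=\varepsilon^{-1}Q(f,f)-n(f-G)_+\ \text{ in }Q_R,\qquad f=M\ \text{ in }Q_R^c,\qquad f(0)=f_0.$$
Write the equation as $\mathcal Tf+2nf=\mathcal N(f)$, where
$$\mathcal N(f)=\varepsilon^{-1}Q^+(f,f)+(2n-\varepsilon^{-1}\nu_f)f-n(f-G)_+ .$$
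Suppose $0\le f\le2G$. Then $\varepsilon^{-1}\nu_f\le n/2$ and $\varepsilon^{-1}Q^+(f,f)\le4\varepsilon^{-1}G\nu_G\le nG$. Also $2nf-n(f-G)_+\le3nG$. Hence $0\le\mathcal N(f)\le4nG$.

The Duhamel map therefore preserves the set $\{0\le f\le2G\}$, on which $\mathcal N$ is Lipschitz in the supremum norm. Picard iteration gives a solution on $[0,T]$. On the cube it satisfies $\exp(-2nT)\min_{\mathbb T^3\times Q_R} f_0\le f\le2G$.

**Step 2. Estimation of the residual.** Here $S=-n(f-G)_+$. Wherever $S\ne0$ we have $\log(f/M_{\bar U})\ge c\langle\xi\rangle^2$, and hence $w\le C\log(f/M_{\bar U})$. By (3.1) and (3.2),
$$\mathcal H(t)+\frac1C\int_0^t\!\!\int\!\!\int_{Q_R}|S|w\le\Delta+L\int_0^t\mathcal H .$$
Gronwall's inequality gives $\mathcal E_G\le C\exp(LT)\Delta$ for this $f$.

**Step 3. Approximation by a network.** The function $f(t,x+t\xi,\xi)$ is bounded and Lipschitz in $t$. Reflect it across the boundary of $[0,T]\times Q_R$ and mollify. This gives smooth functions $f_j<3G$ on the cube, with $1/f_j$ and $\mathcal Tf_j$ uniformly bounded. Moreover $f_j$, $\mathcal Tf_j$ and $f_j(0)$ converge in $L^1$ to $f$, $\mathcal Tf$ and $f_0$. So the losses of $f_j$ converge to that of $f$.

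Finally, `tanh` networks are dense in $C^1$ on compact sets [15]. We apply this to $M^{-1/2}(f_j-M)$, viewed as a smooth function of the network inputs. ∎

## 4. Total Error Estimates

**Proposition 4.1.** *If a network satisfies (3.2) at almost every $(t,x)$, then*
$$\mathcal E_T[\bar U]\le\exp(LT)(\Delta+C\mathcal E_G).$$
*Moreover, every network satisfies*
$$\varepsilon^{-1}\int_0^T\!\!\int D\le H(f_0|M)+C\mathcal E_G. \tag{4.1}$$

*Proof.* We have $|\log(f/M_{\bar U})|\le Cw$. By convexity,
$$\mathcal H(0)\le H(f_0|M_{\bar U(0)})+\iint(f(0)-f_0)\log\frac{f(0)}{M_{\bar U(0)}} .$$
The last terms here and in (3.1) are thus at most $C\mathcal E_G$. The first claim follows by Gronwall's inequality. For the second, take $\bar U=(1,0,1)$, for which $\mathcal I=-D/\varepsilon$. ∎

To verify (3.2), note that $\mathcal T\Lambda$ is a cubic polynomial in $\xi$ with bounded coefficients. Set $\Phi(U)=\int M_U\,\mathcal T\Lambda\,d\xi$. For good $f$, (2.5) gives
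$$\int(f-M_{\bar U})\mathcal T\Lambda=\Phi(U)-\Phi(\bar U)+O(R^2\sqrt D). \tag{4.2}$$
For bad $f$ we have $1\le\mathfrak h/\eta_0$, so (2.1) gives
$$\Big|\int(f-M_{\bar U})\mathcal T\Lambda\Big|\le C\min\{R,\,1+m_3(f)\}\,\mathfrak h. \tag{4.3}$$
We shall also use, for any $\delta>0$,
$$R^2\sqrt D\le\delta D/\varepsilon+\varepsilon R^4/\delta. \tag{4.4}$$

**Theorem 4.2.** *Let $\bar U$ be a Lipschitz solution of the compressible Euler equations*
$$\int(1,\xi,|\xi|^2)\,\mathcal TM_{\bar U}\,d\xi=0,\qquad \bar U(0)=U_0.$$
*Let $\Theta_1>\Theta_{\max}=\max(1,\sup\bar\Theta)$, and suppose that*
$$d:=\varepsilon R^4+\varepsilon^{-1}e^{-R^2/2\Theta_1}\le1 .$$
*Then some network has $\mathcal E_G\le Cd$, and every network satisfies $\mathcal E_T[\bar U]\le Ce^{CR}(\mathcal E_G+d)$. The constant $C$ is independent of $\varepsilon$, $R$ and the network.*

*Proof.* We have $\mathcal TM_{\bar U}=M_{\bar U}\mathcal T\Lambda$, and the components of $\nabla_U\log M_U$ are collision invariants. So the Euler equations give $\nabla\Phi(\bar U)=0$. By (2.3), $\Phi(U)-\Phi(\bar U)=O(\mathfrak h)$ for good $f$. Combining (2.7) with (4.2)–(4.4) gives, for every admissible $f$,
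$$\mathcal I\le C\min\{R,1+m_3(f)\}\,\mathfrak h+Cd .$$
For the initial datum,
$$H(f_0|M_{U_0})\le C\int\!\!\int_{Q_R^c}\big(\langle\xi\rangle^2M+M_{U_0}\big), \tag{4.5}$$
which is at most $Cd$. Apply Theorem 3.2 with $L=C$, and Proposition 4.1 with $L=CR$. ∎

## 5. Asymptotic preserving property

Throughout this section we assume (1.3). Terms written $o(1)$ in pointwise estimates are uniform in $(t,x)$ and in $f$, unless a point has been fixed.

### 5.1. The critical radius

**Theorem 5.1.** *Let $\bar U\not\equiv(1,0,1)$ be as in Theorem 4.2.*

*(i) Suppose $\Theta_*>\Theta_{\max}$, and let $r=\min(1,\Theta_*/\Theta_{\max}-1)$. Then there are networks with $\mathcal E_G\le\varepsilon^{r-o(1)}$, and every network satisfies*
$$\mathcal E_T[\bar U]\le\varepsilon^{-o(1)}(\mathcal E_G+\varepsilon^r).$$

*(ii) Suppose $\Theta_*<\Theta_{\max}$. If networks $f^\varepsilon$ converge to $M_{\bar U}$ in $L^1([0,T]\times\mathbb T^3\times\mathbb R^3)$, then $\mathcal E_G\to\infty$.*

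*Proof.* Part (i) follows from Theorem 4.2 by letting $\Theta_1\downarrow\Theta_{\max}$, since $e^{CR}=\varepsilon^{-o(1)}$.

For (ii), suppose that $\mathcal E_G$ is bounded along a subsequence. By (4.1), $D/(\varepsilon R)\to0$ in $L^1_{t,x}$. Pass to a further subsequence so that, at almost every $(t,x)$, we have $f^\varepsilon\to M_{\bar U}$ in $L^1_\xi$ and eventually $D\le\varepsilon R$. Fix such a point with $\bar U\ne(1,0,1)$. Proposition 2.1 gives states $U_\varepsilon\to\bar U$ with
$$\int_{Q_R^c}\big(\sqrt M-\sqrt{M_{U_\varepsilon}}\big)^2\le C\varepsilon R. \tag{5.1}$$

The quadratic polynomials $\Lambda_\varepsilon=\log(M_{U_\varepsilon}/M)$ have a nonzero limit. Translation by $\pm Re_1$ acts on quadratic polynomials with norm $O(R^2)$. So on $J=Re_1+(0,1)^3\subset Q_R^c$,
$$\|\Lambda_\varepsilon\|_{L^2(J)}\ge cR^{-2},\qquad\|\Lambda_\varepsilon\|_{L^\infty(J)}\le CR^2 .$$
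Hence $\int_J\min(1,\Lambda_\varepsilon^2)\ge cR^{-8}$. The integrand in (5.1) is at least $c\max(M,M_{U_\varepsilon})\min(1,\Lambda_\varepsilon^2)$. Therefore
$$R^{-8}\exp\Big(-\frac{(1+o(1))R^2}{2\max(1,\bar\Theta)}\Big)\le C\varepsilon R .$$
Taking logarithms, we find $\max(1,\bar\Theta)\le\Theta_*$ almost everywhere on the nonempty open set $\{\bar U\ne(1,0,1)\}$. By continuity, this contradicts $\Theta_*<\Theta_{\max}$. ∎

### 5.2. The Euler equations with a temperature ceiling

With $D_t=\partial_t+v\cdot\nabla$, consider
$$\begin{gathered}D_t\rho+\rho\operatorname{div}v=0,\qquad\rho D_tv+\nabla(\rho\Theta)=0,\qquad\tfrac32D_t\Theta+\Theta\operatorname{div}v=-\mu,\\ \Theta\le\Theta_*,\qquad\mu\ge0,\qquad\mu\,(\Theta_*-\Theta)=0 .\end{gathered}\tag{5.2}$$
This gas is adiabatic below $\Theta_*$. If it is compressed at temperature $\Theta_*$, the heat produced is lost.

**Theorem 5.2.** *Let $\Theta_*>1$, and let $\tilde U=(\tilde\rho,\tilde v,\tilde\Theta)$ be a Lipschitz solution of (5.2) with $\tilde U(0)=U_0$. There are networks with $\mathcal E_G\to0$ and $\sup_{\varepsilon,t,x}m_3(f)<\infty$. Every family with these two properties satisfies $\mathcal E_T[\tilde U]\to0$.*

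*Proof.* Fix a small $\eta>0$, and take $\bar U=(\tilde\rho,\tilde v,(1-\eta)\tilde\Theta)$. The constants $C$ below are independent of $\eta$, while the $o(1)$ terms may depend on it. Choose $\Theta_1$ strictly between $\max(1,(1-\eta)\Theta_*)$ and $\Theta_*$. By (2.7), for some $p=p(\eta)>1$,
$$\frac{X-D}\varepsilon\le-\Big(1-\frac1p\Big)\frac D\varepsilon+o(1)(1+\mathfrak h). \tag{5.3}$$

By (5.2), the moments of $\mathcal TM_{\tilde U}$ against $1,\xi,|\xi|^2/2$ are $0,0,-\tilde\rho\mu$. The function $\mu$ is bounded and vanishes unless $\tilde\Theta=\Theta_*$. Hence
$$\nabla\Phi(\bar U)=\big(0,0,-\tilde\rho\mu\,\Theta_*^{-2}\big)+O(\eta).$$
For good $f$, (4.2) and (2.3) now give
$$-\int(f-M_{\bar U})\mathcal T\Lambda\le\tilde\rho\mu\,\Theta_*^{-2}(\Theta-\Theta_*)+C\big(\eta+\mathfrak h+R^2\sqrt D\big).$$
The first term on the right is bounded. If $D\ge\varepsilon R$, it is absorbed by half of the negative term in (5.3). If $D<\varepsilon R$, then (2.4) and $\Theta_*>1$ give $e^{-R^2/2\Theta}\le C\varepsilon R^2$. This means $\Theta\le\Theta_*+o(1)$, so that term is at most $o(1)$, because $\mu\ge0$.

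Using (4.4) for good $f$ and (4.3) for bad $f$, we obtain
$$\mathcal I\le C(1+m_3(f))\,\mathfrak h+C\eta+o(1).$$
By (2.2) and (4.5), $\Delta\le C\eta+o(1)$. Theorem 3.2, with $\eta\to0$ slowly, gives networks $f\le3G$ with $\mathcal E_G\to0$.

For any family with $m_3\le A$ and $\mathcal E_G\to0$, Proposition 4.1 and (2.2) give $\limsup\mathcal E_T[\tilde U]\le C_A\eta$. Let $\eta\to0$. ∎

**Remark 5.3.** System (5.2) has Lipschitz solutions with $\mu\not\equiv0$. Take a smooth Euler flow whose temperature first reaches $\Theta_*$ at a time $t_0>0$, and suppose $\operatorname{div}v<0$ on the contact set $Z$. On $Z$ we have $\nabla\Theta=0$ and $\partial_t\Theta>0$. So near $Z$ the level set $\{\Theta=\Theta_*\}$ is a smooth graph $t=\tau(x)\ge t_0$, with $\nabla\tau=0$ on $Z$.

Near $Z$ this graph is spacelike for the isothermal system at temperature $\Theta_*$. That system is symmetric hyperbolic, so it has a local smooth solution with the values of $(\rho,v)$ on the graph as Cauchy data. The two flows have the same spatial derivatives on $Z$, so $\mu=-\Theta_*\operatorname{div}v>0$ nearby. Use the isothermal flow for $t\ge\tau(x)$ and the Euler flow elsewhere. This solves (5.2) up to some time $T>t_0$.

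### 5.3. The isothermal window

When $\Theta_*=1$, the Maxwellian outside the cube can also heat the gas. The rate at which it injects particles, per unit mass, is asymptotic to
$$\kappa=\frac1\varepsilon\int_{Q_R^c}|\xi|^\gamma M\,d\xi\sim\frac6{\sqrt{2\pi}}\,\frac{R^{\gamma-1}e^{-R^2/2}}{\varepsilon}.$$
A particle crossing $\partial Q_R$ carries energy of order $R^2$ and momentum of order $R$. This suggests the regime
$$\kappa R^2\to\infty,\qquad\kappa R\to\beta\in[0,\infty). \tag{5.4}$$
It holds if $R^2=2\log\frac1\varepsilon+a\log\log\frac1\varepsilon+a'$ with $\gamma\le a<\gamma+1$. For $a>\gamma$ we have $\beta=0$. For $a=\gamma$, every $\beta>0$ arises from some $a'$. Under (5.4), $\varepsilon=R^{O(1)}e^{-R^2/2}$.

Let $\pi_R$ be the probability measure proportional to $(1-\chi)|\xi|^\gamma M\,d\xi$. It is even, and Gaussian tail estimates give
$$\pi_R(|\xi|\le R+1)\to1,\qquad\int|\xi|^2d\pi_R\sim R^2.$$

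The next lemma bounds the dissipation from below. Its constant determines the friction.

**Lemma 5.4.** *Assume (5.4), and fix $A>0$. Uniformly over good $f$ with $\Theta\ge7/8$ and $D\le A\varepsilon$,*
$$\Theta=1+o(1),\qquad D/\varepsilon\ge\beta\rho|v|_\infty-o(1).$$

*Proof.* Put $h=\sqrt f-\sqrt{M_U}$. By (2.3), $\|h\|^2\le R^Ce^{-R^2/2}$.

**Step 1. The upper bound on the temperature.** By (2.4), $(R-|v|_\infty)^2/\Theta\ge R^2-C\log R$. Hence
$$\frac1\Theta-1\ge\frac{2|v|_\infty}R-\frac{C\log R}{R^2}. \tag{5.5}$$

**Step 2. Selection of collisions.** Fix $\alpha\in(0,\frac14]$, and suppose that $\Theta\ge1-\alpha/2$. Define
$$N=\{|\xi|^2\le(1-\alpha)R^2:\ f>4M_U\},\qquad V=\{|\xi|\le\sqrt R:\ f\ge(1-\tfrac1R)M_U\}.$$
On $N$ we have $h^2\ge M_U\ge\exp\big(-\frac{1-\alpha}{2-\alpha}R^2-CR\big)$. Since $\frac{1-\alpha}{2-\alpha}<\frac12$, it follows that $|N|\le e^{-c_\alpha R^2}$ for large $R$. Also,
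$$\int_{V^c}M_U\le o(1)+4R^2\|h\|^2=o(1).$$

Let $\Sigma=Q_R^c\cap\{|\xi|\le R+1\}$. For $\xi\in\Sigma$, let $\mathcal C_\xi$ be the set of $(\xi_*,\sigma)$ such that
$$\xi_*\in V,\qquad|\cos\omega|\le1-3\alpha,\qquad\xi',\xi_*'\notin N .$$
The distances from $\xi'$ and $\xi'_*$ to $\xi_*$ are $|\xi-\xi_*|\sqrt{(1\pm\cos\omega)/2}$. So for large $R$, the first two conditions imply $|\xi'|^2,|\xi_*'|^2\le(1-\alpha)R^2$.

For fixed $\xi$ and $\sigma$, the maps $\xi_*\mapsto\xi'$ and $\xi_*\mapsto\xi'_*$ are injective on $\{|\cos\omega|<1\}$. Their Jacobians are $(1\mp\cos\omega)/8$. The third condition therefore removes a set of measure at most $C|N|/\alpha$. With $b_\alpha=\int_{|\cos\omega|\le1-3\alpha}b\,d\sigma>0$, we conclude that
$$\int_{\mathcal C_\xi}Bf_*\ge\Big(1-\frac1R\Big)\int_{\mathcal C_\xi}BM_U(\xi_*)\ge(b_\alpha-o(1))\,\rho|\xi|^\gamma. \tag{5.6}$$

**Step 3. The entropy produced by these collisions.** On $\mathcal C_\xi$ we have
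$$P'\le16M_U(\xi)M_U(\xi_*),\qquad P\ge\tfrac12M(\xi)M_U(\xi_*).$$
Hence
$$(P'-P)\log\frac{P'}P\ge P\Big(\log\frac P{P'}-1\Big)_+\ge Mf_*\Big(\log\frac M{M_U}(\xi)-C\Big)_+ .$$
Of the four velocities, only $\xi$ lies outside $Q_R$. The four images of this set under the collision symmetries are thus disjoint, which cancels the factor $\frac14$ in $D$. By (5.6),
$$\frac D\varepsilon\ge(b_\alpha-o(1))\,\rho\kappa\int_\Sigma\Big(\log\frac M{M_U}-C\Big)d\pi_R .$$
Now $\log(M/M_U)=\frac12(\frac1\Theta-1)|\xi|^2-v\cdot\xi/\Theta+O(1)$, and the odd term integrates to zero. Therefore
$$\frac D\varepsilon\ge(b_\alpha+o(1))\,\rho\,\frac{\kappa R^2}2\Big(\frac1\Theta-1\Big)-C\kappa. \tag{5.7}$$

**Step 4. Conclusion.** First take $\alpha=\frac14$. Since $D\le A\varepsilon$ and $\kappa R^2\to\infty$, (5.7) gives $1/\Theta-1\le o(1)$. Together with (5.5), this shows $\Theta=1+o(1)$.

Every fixed $\alpha$ is now allowed for small $\varepsilon$. Inserting (5.5) into (5.7) gives $D/\varepsilon\ge b_\alpha\beta\rho|v|_\infty-o(1)$. Finally, $b_\alpha\to1$ as $\alpha\to0$. ∎

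The limit system is
$$D_t\rho+\rho\operatorname{div}v=0,\qquad D_tv+\nabla\log\rho=-\beta z,\qquad|z|_1\le1,\quad z\cdot v=|v|_\infty . \tag{5.8}$$
The last two conditions say that $z$ is a subgradient of the norm $|\cdot|_\infty$ at $v$. For $\beta=0$, (5.8) is the isothermal Euler system.

**Theorem 5.5.** *Assume (5.4). Let $(\tilde\rho,\tilde v)$ be a Lipschitz solution of (5.8) with $\tilde\rho>0$. Put $\tilde U=(\tilde\rho,\tilde v,1)$ and $U_0=\tilde U(0)$. There are networks with $\mathcal E_G\to0$, and every such family satisfies $\mathcal E_T[\tilde U]\to0$.*

*Proof.* Let $s=|\tilde v|_\infty$ and $\Lambda_0=\log(M_{\tilde U}/M)=\log\tilde\rho-\frac12|\tilde v|^2+\tilde v\cdot\xi$. Define $\bar U$ by
$$\Lambda=\Lambda_0-\frac sR|\xi|^2 .$$
Then $\bar U=\tilde U+O(1/R)$, and $\bar U$ is Lipschitz uniformly in $R$. Decrease $\eta_0$ so that good functions have $\Theta\ge7/8$. Fix $p\ge4$. The constants $C$ below are independent of $p$, while the $o(1)$ terms may depend on it.

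**Step 1. Estimation of the exchange term.** If $|\xi_i|>R$, then $\tilde v_i\xi_i\le s\xi_i^2/R$. On this set, therefore, $\phi\le C+s\sum_{j\ne i}|\xi_j|$. It follows that
$$\int_{Q_R^c}\langle\xi\rangle^\gamma M(1+\phi)e^{p\phi}\le C_p\,\varepsilon\kappa,\qquad\nu_g\le C_p\langle\xi\rangle^\gamma(1+\mathfrak h).$$
Since $\Lambda_-=\phi-\Lambda$ on $Q_R^c$ and $\kappa\to0$, (2.6) becomes
$$\frac X\varepsilon\le\frac D{p\varepsilon}-\frac1\varepsilon\int_{Q_R^c}M\Lambda\nu_f+o(1)(1+\mathfrak h).$$
Let $\rho_f=\int f$. The inequality $|y^\gamma-1|\le|y-1|$, valid for $y\ge0$, gives
$$\big|\nu_f-\rho_f|\xi|^\gamma\big|\le C|\xi|^{\gamma-1}(1+\mathfrak h).$$
Moreover, $|\Lambda|\le C|\xi|^2/R$ on $Q_R^c$. By evenness of $\pi_R$, we have $-\kappa\int\Lambda\,d\pi_R=\beta s+o(1)$. Thus
$$\frac X\varepsilon\le\frac D{p\varepsilon}+\beta s\rho_f+o(1)(1+\mathfrak h). \tag{5.9}$$

**Step 2. Estimation of the transport term.** With $\zeta=\xi-\tilde v$, system (5.8) gives
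$$\mathcal T\Lambda_0=-\beta z\cdot\zeta+\nabla\tilde v:(\zeta\otimes\zeta-\mathrm{Id}).$$
Also $|\mathcal T\Lambda-\mathcal T\Lambda_0|\le C\langle\xi\rangle^3/R$. The factor $1/R$ compensates the factor $R$ in (2.1). Together with (5.9), this gives $\mathcal I\le C\mathfrak h$ for bad $f$, with no moment assumption.

For good $f$, we have $\Phi(\bar U)=O(1/R)$ and
$$-\Phi(U)=\beta\rho\,z\cdot(v-\tilde v)-\rho\,\nabla\tilde v:(v-\tilde v)^{\otimes2}+\rho(1-\Theta)\operatorname{div}\tilde v+O(1/R).$$
By (5.8), $z\cdot(v-\tilde v)\le|v|_\infty-s$. By (2.5), $\rho_f=\rho+O(R^2\sqrt D)$. So the term $-\beta\rho s$ cancels $\beta s\rho_f$ in (5.9), up to $O(R^2\sqrt D)$. Using (2.3), (4.2) and (4.4), we obtain
$$\mathcal I\le C\mathfrak h+\beta\rho|v|_\infty+C|1-\Theta|-\Big(1-\frac2p\Big)\frac D\varepsilon+o(1).$$

**Step 3. Conclusion.** The sum of the second and third terms on the right is bounded by a constant $C_1$. If $D\ge2C_1\varepsilon$, the dissipation absorbs it. Otherwise Lemma 5.4 applies. In all cases,
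$$\mathcal I\le C\mathfrak h+C/p+o(1).$$
By (2.2) and (4.5), $\Delta\le C/p+o(1)$. Apply Theorem 3.2, Proposition 4.1 and (2.2), and let $p\to\infty$ after $\varepsilon\to0$. ∎

**Remark 5.6.** For $\beta=0$, the theorem applies to all smooth data $(\rho_0,v_0,1)$, for as long as the isothermal flow stays Lipschitz. For $\beta>0$, it applies for a short time to smooth data with $v_1>\max(|v_2|,|v_3|)$, where $z=e_1$.

It also applies, for every $T$, to $v=0$ and any Lipschitz density with $|\nabla\log\rho|_1\le\beta$. Networks with vanishing loss then keep the gas at rest despite its pressure gradient. Throughout the regime (5.4), the mass of $M$ outside the cube is only $o(\varepsilon)$.

## 6. Conclusion

The truncated residual of [1] has the correct Euler limit when $R^2/(2\log\frac1\varepsilon)$ exceeds both the reference temperature and the maximal temperature of the flow, and this constant is sharp. For smaller cubes the loss can still be driven to zero, but the networks then approximate (5.2) or (5.8) in the respective regimes. A small loss and a small discarded tail are therefore not enough to validate a computation in the fluid regime.

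The results concern positive networks, the integrated loss $\mathcal E_G$, and Lipschitz limit flows. We have not bounded the network size, and the networks we construct are not shown to have small $L^2$ residuals. We also leave open whether the moment bound in Theorem 5.2 can be removed.
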